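\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\begin{document}
\title{Bilateral and Per-Capita Envy-Free\\School Redistricting\\Among Any Number of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bilateral and Per-Capita Envy-Free School Redistricting}
\institute{}
\maketitle

\begin{abstract}
We consider envy among demographic groups in school redistricting.
For two groups and common school values, Shibatani and Yamaguchi (2026) proved that envy can be removed in polynomial time while the enrollment of each school changes by at most one.
Their fairness notion is in general unattainable for three groups.
We show that the obstacle disappears if envy has to be justified \emph{bilaterally}, by reassigning only the two groups concerned and keeping all enrollments.
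For $g$ groups and common values, we compute in polynomial time an allocation without such envy in which each enrollment changes by at most $g-1$.
This bound is optimal for every $g$.
For $g=2$, our theorem implies theirs under their original definition, even if the students have individual values.
We also introduce a per-capita notion of envy, under which a large group can envy a small one.
For this notion we obtain the same optimal bound with arbitrary individual values; if there are spare seats, the bound applies to the excess over each capacity.
\end{abstract}

\section{Introduction}

\subsection{Background}
When attendance zones are redrawn, the seats of good schools are redistributed among the demographic groups of a city.
Unlike the goods in classical fair division, these seats cannot be handed out freely: every student needs a seat, and it must be within commuting distance.

Procaccia, Robinson, and Tucker-Foltz \cite{PRT} modeled this as a fair division problem whose agents are $g$ groups with $n$ students in total.
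They obtained approximate proportionality with $O(g\log g)$ additional seats, but showed that already for three groups, $o(n)$ additional seats do not guarantee approximate envy-freeness.
Shibatani and Yamaguchi \cite{SY} then gave a positive result for two groups.
They assume that all students value the schools alike and that the capacities are the enrollments of an initial allocation.
Their polynomial-time algorithm finds a \emph{1-relaxed envy-free} allocation, in which utilities are compared exactly and each enrollment is within one of the capacity.
They note that this fails for $g\ge3$.
They also raise three restrictions as future work: the values are not individual, a larger group can never envy a smaller one, and the capacities leave no spare seats.

\subsection{Our contribution}
We call envy \emph{bilateral} if it is justified by a reassignment that moves only the two groups concerned and keeps all enrollments.
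Our results are as follows.
\begin{itemize}
\item In the model of \cite{SY} with any number $g$ of groups, all bilateral envy can be removed in polynomial time while each enrollment changes by at most $g-1$ (Theorem~\ref{thm:main}).
Common values are needed only among groups that have the same size and are not largest.
The case $g=2$ gives the theorem of \cite{SY}, with its definition unchanged, for individual values (Corollary~\ref{cor:two}).
\item We define \emph{per-capita envy-freeness}, which compares groups in proportion to their sizes and also covers partial exchanges among many groups.
For arbitrary sizes and individual values, it can be attained in polynomial time with the same bound $g-1$.
With spare seats, it can be attained with at most $g-1$ extra seats per school (Theorem~\ref{thm:capita}).
Thus, for this notion, all three restrictions above are removed at once.
\item For both notions and every $g\ge2$, the bound $g-1$ is best possible, even with common values (Theorem~\ref{thm:lower}).
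\end{itemize}
In the proofs, all groups face one system of seat prices, under which a seat becomes more expensive as the buyer's presence at the school grows.

\subsection{Related work}
The closest work is \cite{SY}.
We reuse three of its ideas: a smaller group gets priority, envy between groups of equal size forces a swap of their seats, and such envy can be removed by moving one group alone.
Its balancing procedure is specific to two groups, and we replace it by prices and an analysis of strongly connected components.

Santhini, Munagala, Nasre, and Sankar \cite{SMNS} round fractional school assignments with few extra seats so that no group loses utility.
This yields proportionality for individual values, but does not address envy.
Cembrano, Moraga, and Verdugo \cite{CMV} study envy scaled by group sizes.
Their notion compares utilities rather than seats, and their guarantee has an additive error in utility, whereas ours has none.
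Fairness through a relaxed supply has also been studied for course allocation \cite{Budish} and maximin shares \cite{Akrami}.

Several of our tools are classical.
Ranking the $t$-th seat of a group of size $n_i$ by $t/n_i$ is Jefferson's apportionment rule \cite{BY}.
Our exchange arguments are standard in discrete convex analysis \cite{Murota}.
The algorithm for spare seats is an ascending auction in the manner of Kelso and Crawford \cite{KC}, combined with a soft form of uniform rationing \cite{Dreze}.
Excess demand caused by ties at equilibrium prices was studied by Hsu et al.~\cite{Hsu}.

\section{Model and Results}
An instance consists of the following:
\begin{itemize}
\item a set $N$ of $n$ \emph{students}, partitioned into \emph{groups} $N_1,\dots,N_g$ of sizes $n_i\ge1$;
\item a set $M$ of $m$ \emph{schools} with integer \emph{capacities} $c_k$;
\item a bipartite graph on $N\cup M$ that indicates who can commute where, with an integer \emph{value} $v_{sk}\in[0,V]$, given in binary, on each edge $\{s,k\}$.
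\end{itemize}
The values are \emph{common} if $v_{sk}$ depends only on $k$.
Let $g_k\le g$ be the number of groups having a student adjacent to $k$.
We discard the schools with $g_k=0$.

An \emph{allocation} $A$ maps each student to an adjacent school.
Let $x_{ik}(A)$ be the number of students of group $i$ at school $k$.
We call $x_i(A)=(x_{ik}(A))_{k\in M}$ the \emph{seat vector} of group $i$, and define the \emph{utility}, \emph{enrollment}, and \emph{deviation} by
\begin{gather*}
u_i(A)\coloneqq\sum_{s\in N_i}v_{s,A(s)},\qquad
L_k(A)\coloneqq\sum_{i=1}^g x_{ik}(A),\\
\operatorname{dev}(A)\coloneqq\max_{k\in M}|L_k(A)-c_k|.
\end{gather*}
We assume that some allocation $B$ satisfies $L_k(B)\le c_k$ for all $k$.
An instance is \emph{tight} if $\sum_kc_k=n$, and $A$ is \emph{amount-preserving} if $\operatorname{dev}(A)=0$.
The model of \cite{SY} consists of the tight instances with common values.

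\begin{definition}\label{def:claim}
A \emph{claim} of group $i$ against group $j\ne i$ at an allocation $A$ is an allocation $A'$ such that
\begin{equation}\label{eq:claim}
u_i(A')>u_i(A)\quad\text{and}\quad x_{ik}(A')\le x_{jk}(A)\quad(\forall k\in M).
\end{equation}
It is \emph{bilateral} if $A'$ agrees with $A$ outside $N_i\cup N_j$ and $L_k(A')=L_k(A)$ for all $k$.
\end{definition}

In these terms, $A$ is \emph{1-relaxed envy-free} \cite[Definition~1]{SY} if either $\operatorname{dev}(A)=0$ and there is no amount-preserving claim, or $\operatorname{dev}(A)=1$ and there is no claim at all.
Summing \eqref{eq:claim} over $k$ shows that a claim requires $n_i\le n_j$.
If $n_i=n_j$, it forces $x_i(A')=x_j(A)$, and a bilateral claim is then a swap:
\begin{equation}\label{eq:swap}
x_i(A')=x_j(A),\qquad x_j(A')=x_i(A).
\end{equation}

For $g\ge3$, claims have to be restricted, as the following example in the spirit of \cite[Theorem~3.1]{PRT} shows.
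Take three groups of size $q$, a school of value $1$ with $2q$ seats, and a school of value $0$ with $q$ seats.
Group 3 can attend only the good school, and the others can attend both.
If $\operatorname{dev}(A)<q$, then group 1 or 2 has a student at the bad school.
That group has an amount-preserving claim against group 3, in which it moves entirely to the good school.
However, this claim takes nothing from group 3; all the seats come from a bystander.
Bilateral claims exclude this.

Our main theorem uses the following condition.
\begin{quote}
$(\ast)$ If two distinct groups have the same size and some other group is larger, then the values are common among the students of these two groups.
\end{quote}
It always holds for common values.
It holds for arbitrary values if $g=2$, if all sizes are equal, or if all sizes are distinct.

\begin{theorem}\label{thm:main}
For any tight instance satisfying $(\ast)$, one can compute in polynomial time an allocation $A$ and a partition of the groups into $b\ge1$ \emph{blocks}, each consisting of groups of equal size, such that
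\begin{enumerate}
\item[\rm(i)] $\operatorname{dev}(A)\le g-b\le g-1$;
\item[\rm(ii)] no group has a bilateral claim at $A$;
\item[\rm(iii)] no group has any claim at $A$, bilateral or not, against a group in its block.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:two}
For any tight instance with two groups and arbitrary individual values, a 1-relaxed envy-free allocation can be computed in polynomial time.
\end{corollary}
\begin{proof}
If $b=1$, then $\operatorname{dev}(A)\le1$ and there is no claim.
If $b=2$, then $\operatorname{dev}(A)=0$, and an amount-preserving claim would be bilateral. \qed
\end{proof}

Definition~\ref{def:claim} favors small groups because it compares numbers of seats.
Our second notion compares the \emph{shares} $x_{ik}/n_i$ instead.

\begin{definition}\label{def:capita}
Let $A$ be an allocation and $F\subseteq M$.
An allocation $A'$ is \emph{equalizing on $F$} if, for every $k\in F$, we have $L_k(A')\le L_k(A)$ and
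\begin{equation}\label{eq:equalize}
\frac{x_{ik}(A)+1}{n_i}\le\frac{x_{jk}(A)}{n_j}
\end{equation}
for all $i,j$ with $x_{ik}(A')>x_{ik}(A)$ and $x_{jk}(A')<x_{jk}(A)$.
We call $A$ \emph{per-capita envy-free on $F$} if no such $A'$ increases the utility of any group.
\end{definition}

Thus, at a school in $F$, group $i$ may take seats from group $j$ if one more seat would not lift its share above the current share of $j$.
Any number of groups may move, and they may lose utility.
Nothing is required outside $F$, so a smaller $F$ gives a stronger property.
The swap \eqref{eq:swap} is equalizing on $M$.
Hence per-capita envy-freeness on any $F$ excludes bilateral claims between groups of equal size.

\begin{theorem}\label{thm:capita}
For any number and sizes of groups and arbitrary individual values, one can compute each of the following in polynomial time:
\begin{enumerate}
\item[\rm(a)] for a tight instance, an allocation $A$ with $\operatorname{dev}(A)\le g-1$ that is per-capita envy-free on $M$;
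\item[\rm(b)] for any instance, an allocation $A$ with $L_k(A)\le c_k+g_k-1$ for all $k$ that is per-capita envy-free on the set $\{k\mid L_k(A)\ge c_k\}$ of full schools.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $g\ge2$ and $q\ge1$, there is a tight instance with common values and $g$ groups of size $q$ in which every allocation without a bilateral claim exceeds some capacity by $g-1$.
Hence the worst-case bound $g-1$ in Theorems~\ref{thm:main} and~\ref{thm:capita} is optimal.
\end{theorem}

For unequal sizes, the two notions cannot be attained together in general.
Take groups of sizes $q$ and $3q$, and a good and a bad school with $2q$ seats each, both accessible to everyone.
Suppose that $\operatorname{dev}(A)\le d$, where $q$ is much larger than $d$.
The large group holds at least $q-d$ seats at each school, so the small group has a bilateral claim unless it holds at least $q-d$ good seats.
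In the latter case, exchanging one of them for a bad seat is equalizing on $M$ and benefits the large group.

\section{Proofs}
We introduce seat prices in Section~\ref{sec:prices}.
Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, Theorem~\ref{thm:capita} in Sections~\ref{sec:tight} and~\ref{sec:spare}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\subsection{Preparation: Prices for seats}\label{sec:prices}
An \emph{assignment} $a$ of group $i$ maps each student in $N_i$ to an adjacent school.
We write $x(a)$ for its seat vector and $u(a)$ for its utility.
Let $\Theta\coloneqq\{t/n_i\mid 1\le i\le g,\ t=1,\dots,n_i\}$.
A \emph{tariff} $\pi$ consists of a nondecreasing function $\pi_k\colon\Theta\to\mathbb{Q}$ for each school $k$.
The \emph{cost} of a seat vector $x$ for group $i$ is
\[
C_i(x)\coloneqq\sum_{k\in M}\sum_{t=1}^{x_k}\pi_k(t/n_i).
\]
This function is separable and convex.
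Therefore, minimizing the cost plus a linear function over the assignments of one group is a minimum-cost flow problem, which is solvable in polynomial time \cite{Schrijver}.
This remains true if the seat vector is prescribed, or if ties are broken by further linear objectives.

We will use the following \emph{decomposition} for two assignments $a,a'$ of one group, with seat vectors $x,x'$.
Draw an arc from $a(s)$ to $a'(s)$ for each student $s$ with $a(s)\ne a'(s)$.
These arcs split into directed cycles and paths so that exactly $\max\{x_k-x'_k,0\}$ paths start at $k$ and exactly $\max\{x'_k-x_k,0\}$ end at $k$.
For one such cycle or path $Q$, let $a+Q$ be obtained from $a$ by performing the moves of $Q$, and $a'-Q$ from $a'$ by undoing them.
Then
\begin{equation}\label{eq:exchange}
u(a+Q)+u(a'-Q)=u(a)+u(a').
\end{equation}
A cycle changes neither seat vector.
A path from $k$ to $l$ changes them to $x-e_k+e_l$ and $x'+e_k-e_l$, where $e_k$ is the $k$-th unit vector.

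Given integer weights $w_1,\dots,w_g\ge0$ and $p\in\mathbb{Q}^M$, consider the tariff
\begin{equation}\label{eq:tariff}
\pi_k(\theta)=\theta+p_k.
\end{equation}
The \emph{score} of an assignment $a$ of group $i$ is $w_iu(a)-C_i(x(a))$.
Let $D_i$ be the set of seat vectors of the assignments of group $i$ with maximum score.

\begin{lemma}\label{lem:equilibrium}
For a tight instance and any weights, one can compute in polynomial time a vector $p$ and an amount-preserving allocation $A^0$ in which every group has an assignment of maximum score.
\end{lemma}
\begin{proof}
Take variables $z_{sk}\ge0$ for the edges and $y_{ikt}\in[0,1]$ for $t=1,\dots,n_i$.
Consider the linear program
\begin{align}
\text{maximize}\quad&\sum_i\sum_{s\in N_i}\sum_k w_iv_{sk}z_{sk}-\sum_{i,k,t}\frac{t}{n_i}\,y_{ikt}\notag\\
\text{subject to}\quad&\sum_kz_{sk}=1\quad(\forall s),\qquad
\sum_{s\in N_i}z_{sk}=\sum_ty_{ikt}\quad(\forall i,k),\label{eq:local}\\
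&\sum_{i,t}y_{ikt}=c_k\quad(\forall k).\label{eq:global}
\end{align}
This is a minimum-cost flow problem from the students through the pairs $(i,k)$ to the schools.
It is feasible because $B$ is amount-preserving.
We can therefore compute an integral optimal solution, which defines $A^0$, together with optimal dual multipliers $p_k$ for \eqref{eq:global}.
By optimality, $y_{ikt}=1$ exactly when $t\le x_{ik}(A^0)$.

By duality, this solution stays optimal if we drop \eqref{eq:global} and subtract $\sum_{i,k,t}p_ky_{ikt}$ from the objective.
The resulting program separates over the groups.
Each assignment $a$ of group $i$, with $y_{ikt}=1$ for $t\le x(a)_k$ and $y_{ikt}=0$ otherwise, is feasible for the $i$-th part, and its objective value is its score.
Thus $A^0$ maximizes every score. \qed
\end{proof}

\begin{lemma}\label{lem:box}
Any $x,x'\in D_i$ satisfy $|x_k-x'_k|\le1$ for all $k\in M$.
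\end{lemma}
\begin{proof}
Let $a,a'$ be assignments of maximum score with seat vectors $x,x'$, and suppose that $x_k\ge x'_k+2$.
Their decomposition contains a path $Q$ from $k$ to a school $l$ with $x'_l\ge x_l+1$.
By \eqref{eq:exchange} and \eqref{eq:tariff}, the total score of $a+Q$ and $a'-Q$ exceeds that of $a$ and $a'$ by
\[
\frac{x_k-x'_k-1}{n_i}+\frac{x'_l-x_l-1}{n_i}>0,
\]
a contradiction. \qed
\end{proof}

\subsection{Main theorem: When claims are bilateral}\label{sec:main}
Let $K\coloneqq nV+n+1$, and let $\rho_i$ be the number of distinct group sizes greater than $n_i$.
Set $w_i\coloneqq K^{\rho_i}$ if $\rho_i>0$, and $w_i\coloneqq0$ otherwise.
These weights have polynomial length, and
\begin{equation}\label{eq:weights}
w_i\ge K\max\{w_j,1\}\qquad\text{whenever } n_i<n_j.
\end{equation}
Compute $p$ and $A^0$ by Lemma~\ref{lem:equilibrium}, and write $x_i^0\coloneqq x_i(A^0)$.
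Let $X_i$ be the set of seat vectors of all assignments of group $i$.
For $x\in X_i$, let $f_i(x)$ be the largest utility of an assignment of group $i$ with seat vector $x$.

Define a directed graph $H$ on the groups, with an arc $i\to j$ whenever $x_j^0\in X_i$.
Thus an arc means that group $i$ could occupy the seats of group $j$.
Every vertex has a loop, and arcs join only groups of equal size.
The \emph{blocks} are the strongly connected components of $H$.

For each group $i$, among the groups $j$ in its block with $i\to j$, choose one that maximizes $f_i(x_j^0)$, and call it $\sigma(i)$.
Several groups may make the same choice.
Let $A$ be an allocation with
\[
x_i(A)=x^0_{\sigma(i)},\qquad u_i(A)=f_i(x^0_{\sigma(i)})\qquad(i=1,\dots,g).
\]
The graph $H$ and the allocation $A$ are found by $O(g^2)$ flow computations.
The key fact is that these choices do not disturb the optimality of the scores.

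\begin{lemma}\label{lem:stay}
Under $A$, every group has an assignment of maximum score.
\end{lemma}
\begin{proof}
Let $G_i(x)\coloneqq w_if_i(x)-C_i(x)$ for $x\in X_i$.
The maximum score of group $i$ is $\gamma_i\coloneqq G_i(x_i^0)$.
Consider an arc $i\to j$ with $i\ne j$.
Since $n_i=n_j$, we have $C_i=C_j$ and $w_i=w_j$.
Moreover, either this weight is $0$, or $(\ast)$ gives $f_i(x_j^0)=f_j(x_j^0)$.
In both cases,
\begin{equation}\label{eq:monotone}
\gamma_i\ge G_i(x_j^0)=G_j(x_j^0)=\gamma_j.
\end{equation}
Hence $\gamma$ never increases along an arc, and so it is constant on each block.
It follows that \eqref{eq:monotone} holds with equality for every arc inside a block.
In particular, $G_i(x^0_{\sigma(i)})=\gamma_i$. \qed
\end{proof}

The next three lemmas complete the proof of Theorem~\ref{thm:main}.

\begin{lemma}
If there are $b$ blocks, then $\operatorname{dev}(A)\le g-b$.
\end{lemma}
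\begin{proof}
Fix a school $k$.
By Lemmas~\ref{lem:box} and~\ref{lem:stay}, each group gains or loses at most one seat at $k$ when we pass from $A^0$ to $A$.
Each group copies a vector from its own block.
Hence, in each block, a group with the largest $x^0_{ik}$ does not gain a seat, and a group with the smallest $x^0_{ik}$ does not lose one.
As $L_k(A^0)=c_k$, we obtain $|L_k(A)-c_k|\le g-b$. \qed
\end{proof}

\begin{lemma}
Let $n_i=n_j$.
If $i$ and $j$ are in the same block, then $i$ has no claim against $j$ at $A$.
Otherwise, it has no bilateral claim against $j$ at $A$.
\end{lemma}
\begin{proof}
Let $A'$ be a claim of $i$ against $j$.
Then $x_i(A')=x_j(A)=x^0_{\sigma(j)}$, so $H$ has the arc $i\to\sigma(j)$.
If $i$ and $j$ are in the same block, then $\sigma(j)$ was a candidate for $\sigma(i)$.
This gives $u_i(A')\le f_i(x^0_{\sigma(j)})\le u_i(A)$, a contradiction.

If $A'$ is bilateral, then \eqref{eq:swap} also gives the arc $j\to\sigma(i)$.
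The blocks of $i$ and $j$ are then reachable from each other, so they coincide. \qed
\end{proof}

\begin{lemma}
If $n_i\ne n_j$, then $i$ has no bilateral claim against $j$ at $A$.
\end{lemma}
\begin{proof}
Let $A'$ be such a claim, so that $n_i<n_j$.
For every group $h$ and $x\in X_h$, the number $C_h(x)-p\cdot x$ is a sum of $n_h$ terms in $[0,1]$.
Since $x_i(A')+x_j(A')=x_i(A)+x_j(A)$, the total cost of the two groups increases by at most $n$ from $A$ to $A'$.
The utility of $i$ increases by at least $1$, and that of $j$ decreases by at most $nV$.
By \eqref{eq:weights}, their total score increases by at least $w_i-w_jnV-n>0$.
This contradicts Lemma~\ref{lem:stay}. \qed
\end{proof}

\subsection{Per-capita envy: When there are no spare seats}\label{sec:tight}
An assignment of a group is \emph{$\pi$-optimal} if it has minimum cost under the tariff $\pi$ and, subject to this, maximum utility.
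Both parts of Theorem~\ref{thm:capita} rest on the following lemma.

\begin{lemma}\label{lem:certificate}
Let $\pi$ be a nonnegative tariff with $\pi_k\equiv0$ for all $k\notin F$.
If every group has a $\pi$-optimal assignment under $A$, then $A$ is per-capita envy-free on $F$.
\end{lemma}
\begin{proof}
Suppose that $A'$ is equalizing on $F$ and $u_h(A')>u_h(A)$ for some group $h$.
Let $\delta_{ik}\coloneqq x_{ik}(A')-x_{ik}(A)$ and $\lambda_k\coloneqq\sum_i\delta_{ik}$.
We build a directed multigraph on the pairs $(i,k)$, the schools, and a root $r$, with the following arcs:
\begin{itemize}
\item an arc $(i,A(s))\to(i,A'(s))$ for each $s\in N_i$ with $A(s)\ne A'(s)$;
\item $|\delta_{ik}|$ arcs between $(i,k)$ and $k$, directed toward $k$ if $\delta_{ik}>0$ and away from $k$ otherwise;
\item $|\lambda_k|$ arcs between $k$ and $r$, directed toward $r$ if $\lambda_k>0$ and away from $r$ otherwise.
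\end{itemize}
Every vertex has equal in-degree and out-degree, so the arcs split into simple directed cycles.
Since utility is additive over students, the moves on one of these cycles, say $Z$, increase the utility of $h$.
Let $A''$ be obtained from $A$ by performing only the moves on $Z$.

From $A$ to $A''$, group $i$ gains one seat at $k$ if $Z$ uses an arc $(i,k)\to k$, and loses one if $Z$ uses an arc $k\to(i,k)$.
No other seat number changes.
The total cost of all groups can therefore change only at schools $k\in F$ that lie on $Z$.
Such a school has $\lambda_k\le0$, so $Z$ leaves it toward some pair $(j,k)$, which saves $\pi_k(x_{jk}(A)/n_j)\ge0$.
If $Z$ enters $k$ from $r$, no cost is added at $k$.
If it enters from $(i,k)$, the added cost is $\pi_k((x_{ik}(A)+1)/n_i)$, which is at most the saving by \eqref{eq:equalize}.

Thus the total cost does not increase.
No group's cost can decrease, so every cost is unchanged.
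Then $u_h(A'')>u_h(A)$ contradicts $\pi$-optimality. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:capita}(a)]
Apply Lemma~\ref{lem:equilibrium} with all weights $0$, and let $x_i^0\coloneqq x_i(A^0)$.
Now $D_i$ is the set of cheapest seat vectors of group $i$.
Call a school $k$ \emph{low} if $x^0_{ik}=\min\{x_k\mid x\in D_i\}$ for all $i$.
Call it \emph{high} if it is not low and $x^0_{ik}=\max\{x_k\mid x\in D_i\}$ for all $i$.
These minima and maxima are found by flow computations.

Let $\Delta$ be the product of the group sizes and the denominators of the $p_k$, so that all costs are multiples of $1/\Delta$.
Let $\varepsilon\coloneqq1/(3n\Delta)$.
Raise $p_k$ by $\varepsilon$ at the low schools, and lower it by $\varepsilon$ at the high schools.
Each cost changes by at most $1/(3\Delta)$, so the new cheapest vectors of group $i$ lie in $D_i$.
Within $D_i$, the vector $x_i^0$ minimizes the change of cost at every school simultaneously.
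Hence every new cheapest vector agrees with $x_i^0$ at all low and high schools.

Let $\pi$ be the new tariff, and let $A$ give each group a $\pi$-optimal assignment.
Adding one constant to all the $\pi_k$ does not affect $\pi$-optimality, so Lemma~\ref{lem:certificate} applies with $F=M$.

It remains to bound the deviation.
At low and high schools, $L_k(A)=c_k$.
At any other school $k$, each group gains or loses at most one seat by Lemma~\ref{lem:box}.
Since $k$ is not low, some $x^0_{ik}$ exceeds the minimum over $D_i$.
By Lemma~\ref{lem:box} it is the maximum, so this group does not gain a seat.
Likewise, since $k$ is not high, some group does not lose a seat.
Thus $|L_k(A)-c_k|\le g-1$. \qed
\end{proof}

\subsection{Per-capita envy: When there may be spare seats}\label{sec:spare}
To apply Lemma~\ref{lem:certificate} in part (b), we need a tariff that vanishes at every school with an empty seat.
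Let $R\coloneqq|\Theta|\le n$, and let $\operatorname{rk}(\theta)\in\{1,\dots,R\}$ be the position of $\theta$ in the increasing order of $\Theta$.
For integers $p_k\ge0$, we now use the tariff
\begin{equation}\label{eq:ration}
\pi_k(\theta)\coloneqq\max\{0,\ \operatorname{rk}(\theta)+p_k-R\}.
\end{equation}
It is zero when $p_k=0$.
As $p_k$ grows, smaller and smaller shares are charged.

\begin{lemma}\label{lem:step}
Let $a$ be a $\pi$-optimal assignment of group $i$ with seat vector $x$, and let $\pi'$ be obtained by increasing $p_{k^*}$ by one.
Among the $\pi'$-optimal assignments, let $a'$ differ from $a$ on the fewest students.
Then its seat vector $x'$ is either $x$ or $x-e_{k^*}+e_l$ for some $l\ne k^*$.
\end{lemma}
\begin{proof}
Write $C$ and $C'$ for the cost of an assignment under $\pi$ and $\pi'$.
Costs are integers and utilities lie in $[0,nV]$.
Hence, with $K=nV+n+1$, the optimal assignments are the minimizers of $KC-u$ and $KC'-u$, respectively.
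Every cycle or path $Q$ in the decomposition for $a,a'$ satisfies
\begin{equation}\label{eq:positive}
C(a+Q)+C'(a'-Q)-C(a)-C'(a')>0.
\end{equation}
Indeed, otherwise \eqref{eq:exchange} and the optimality of $a$ would show that $a'-Q$ is $\pi'$-optimal, contrary to the choice of $a'$.

By \eqref{eq:positive}, $Q$ is not a cycle.
If it is a path from $k$ to $l$, then $x'_k<x_k$ and $x_l<x'_l$, and the left-hand side of \eqref{eq:positive} equals
\[
\left[\pi_l\Bigl(\frac{x_l+1}{n_i}\Bigr)-\pi'_l\Bigl(\frac{x'_l}{n_i}\Bigr)\right]
+\left[\pi'_k\Bigl(\frac{x'_k+1}{n_i}\Bigr)-\pi_k\Bigl(\frac{x_k}{n_i}\Bigr)\right].
\]
The first bracket is nonpositive since $\pi'_l\ge\pi_l$.
The second is nonpositive if $k\ne k^*$.
It is also nonpositive if $x'_k+2\le x_k$, because \eqref{eq:ration} gives $\pi'_k(\theta)\le\pi_k(\theta')$ whenever $\theta<\theta'$.
Hence $k=k^*$ and $x'_{k^*}=x_{k^*}-1$.
The decomposition is therefore empty or consists of a single path starting at $k^*$. \qed
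\end{proof}

\begin{algorithm}[t]
\caption{Ascending tariffs}\label{alg:auction}
\begin{algorithmic}
\State \textbf{Step 1.} Set $p\leftarrow0$, and let $A$ give each group a $\pi$-optimal assignment.
\State \textbf{Step 2.} While some school $k^*$ has $L_{k^*}(A)\ge c_{k^*}+g_{k^*}$, increase $p_{k^*}$ by one and update the assignment of every group as in Lemma~\ref{lem:step}.
\State \textbf{Step 3.} Return $A$.
\end{algorithmic}
\end{algorithm}

We compute the allocation by Algorithm~\ref{alg:auction}.
Each iteration takes $g$ flow computations and keeps all assignments optimal for the current tariff.

\begin{lemma}\label{lem:auction}
After each iteration of Algorithm~\ref{alg:auction}, every school $k$ with $p_k>0$ satisfies $L_k(A)\ge c_k$.
The number of iterations is at most $m^2n$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:step}, an iteration lowers the enrollment of $k^*$ by at most $g_{k^*}$, so it remains at least $c_{k^*}$.
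No other enrollment decreases.
This proves the first assertion by induction.

Consider the start of an iteration for $k^*$.
Draw an arc $A(s)\to B(s)$ for every student with $A(s)\ne B(s)$, and let $S$ be the set of schools reachable from $k^*$.
Every student who is in $S$ under $A$ is also in $S$ under $B$, so
\[
\sum_{k\in S}L_k(A)\le\sum_{k\in S}L_k(B)\le\sum_{k\in S}c_k.
\]
Since $L_{k^*}(A)>c_{k^*}$, some $l^*\in S$ has $L_{l^*}(A)<c_{l^*}$, and hence $p_{l^*}=0$.

Let $k\to l$ be the arc of a student in group $i$.
Moving this student alone cannot reduce the cost of the group, so
\[
1+p_k-R\le\pi_k\Bigl(\frac{x_{ik}(A)}{n_i}\Bigr)\le\pi_l\Bigl(\frac{x_{il}(A)+1}{n_i}\Bigr)\le p_l.
\]
Summing along a simple path from $k^*$ to $l^*$ gives $p_{k^*}\le(m-1)(R-1)<mn$.
Therefore, each school is chosen at most $mn$ times. \qed
\end{proof}

At termination, $L_k(A)\le c_k+g_k-1$ for all $k$.
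By Lemma~\ref{lem:auction}, the tariff vanishes at every school that is not full.
Lemma~\ref{lem:certificate} now proves Theorem~\ref{thm:capita}(b).

\subsection{Lower bound: Why $g-1$ seats are needed}\label{sec:lower}
\begin{proof}[of Theorem~\ref{thm:lower}]
Take schools $1,\dots,g$, where school $k$ has capacity $1$ and value $k$.
Each group has one \emph{mobile} student, who can attend exactly these schools.
If $q>1$, all other students can attend only an additional school of capacity $g(q-1)$ and value $0$.
This instance is tight.

If two mobile students attend different schools, then exchanging them is a bilateral claim of the group whose student has the worse school.
Thus, in an allocation without a bilateral claim, all $g$ mobile students attend one school of capacity $1$.
Since the groups have equal sizes, the same holds for every per-capita envy-free allocation. \qed
\end{proof}

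\section{Conclusion and Future Work}
We have shown that the one-seat bound of \cite{SY} is the case $g=2$ of a general bound.
In their model, the worst-case deviation per school needed to remove bilateral envy among $g$ groups is exactly $g-1$, and it is attained in polynomial time.
For per-capita envy, the same bound holds with individual values, and it bounds the excess over each capacity when there are spare seats.

The following questions remain open.
\begin{itemize}
\item Can condition $(\ast)$ be dropped from Theorem~\ref{thm:main}?
It is used only in \eqref{eq:monotone}.
The first case not covered has $n_1=n_2<n_3$, with values that are not common to groups 1 and 2.
\item A bilateral claim leaves all third groups in place, while unrestricted claims make envy-freeness impossible.
Does a deviation depending only on $g$ suffice if a claim may move third groups as long as they lose no utility?
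\item How hard is it to find, for a given instance, an allocation without bilateral claims that has the least possible deviation?
\end{itemize}

\end{document}
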